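# The Price of Rectangularity in Robust Portfolio Selection under a State-dependent Confidence Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the robust value of Guan, Jia and Liang (2024) can be improved by using the fact that the unknown drift is constant. Their CARA investor trades one risky asset and guards against every adapted drift within $a$ posterior standard deviations of a Gaussian estimate. We retain only the priors on a constant drift whose posterior means stay in this interval at all times. For constant $a$, these priors still generate the whole interval.

Suppose that $a$ is constant and the interest rate is interior to the initial interval. As the horizon $T$ tends to zero, the new certainty equivalent is asymptotic to an explicit multiple of $T^2$, whereas the original one is exponentially small in $1/T$. For any positive, continuous, nondecreasing $a$, we find the new value up to a constant independent of $T$, and the ambiguity-neutral strategy attains it up to such a constant. At a fixed confidence level $1-\alpha$, the long-run ratio of the two values exceeds one and is asymptotic to $e^{-1}\log(1/\alpha)$ as $\alpha\to0$. If the level rises with time, the new value can diverge while the original one stays bounded.

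**Keywords:** Robust portfolio selection; Bayesian learning; State-dependent confidence set; Rectangularity; Least favourable prior.

## 1 Introduction

The optimal portfolios of Merton (1971) depend on the drift of the risky asset, which is hard to estimate (Merton, 1980). A Bayesian investor responds by learning it from prices (Karatzas and Zhao, 2001; Bismuth et al., 2019). An ambiguity-averse investor responds by maximizing worst-case expected utility (Gilboa and Schmeidler, 1989; Chen and Epstein, 2002). Peijnenburg (2018) combines the two responses in discrete time.

Guan, Jia and Liang (2024), henceforth GJL, combine them in continuous time. A Gaussian prior on the constant drift $\mu$ gives a posterior $N(Y(t),\gamma(t))$ and the confidence set
$$\Lambda_t=\big[Y(t)-a\sqrt{\gamma(t)},\ Y(t)+a\sqrt{\gamma(t)}\big].$$
For CARA utility and sufficiently short horizons, GJL solve
$$\max_\pi\min_{P\in\mathcal Q}E^P[U(X^\pi(T))].\tag{1.1}$$
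Here $\mathcal Q$ contains the law of every price process with an adapted drift in $\Lambda_t$. This set is rectangular in the sense of Epstein and Schneider (2003), which permits dynamic programming. However, it also contains laws that no constant drift can produce.

In this paper, we remove those laws. Let $\Gamma$ be the set of priors on a constant drift whose price law belongs to $\mathcal Q$ for every horizon. We study
$$\max_\pi\min_{\nu\in\Gamma}E^{\nu}[U(X^\pi(T))].\tag{1.2}$$
Every family of priors whose posterior means stay in $\Lambda_t$ is a subset of $\Gamma$. The value of (1.2) is therefore a lower bound for the maxmin value of every such family.

Epstein and Ji (2022) pass from a set of priors to a rectangular set by collecting posterior means, and we reverse their construction. Yanç (2026) shows that Bayesian updating of Gaussian priors with a common variance does not reproduce a confidence interval of fixed level. Liang et al. (2026) extend (1.1) to other sets around the posterior mean, and Blanchet et al. (2025) place a transport neighbourhood around the prior. In statistics, the density-ratio classes of DeRobertis and Hartigan (1981) give posterior means that range over a fixed number of standard errors; see also Pericchi and Walley (1991). To our knowledge, the extremal behaviour of the largest such class has not been determined.

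The paper makes three contributions. Write $V_{\rm R}$ and $V_{\rm C}$ for the certainty equivalents of (1.1) and (1.2), in units of risk tolerance.

First, for constant $a$, we prove a sharp lower bound on the posterior variance of every prior in $\Gamma$ (Theorem 3.4). Suppose that the interest rate is interior to $\Lambda_0$. As $T\to0$, the bound gives $V_{\rm C}\sim cT^2$ with an explicit $c>0$, attained to leading order by a trend-following strategy. In contrast, $V_{\rm R}$ is exponentially small in $1/T$ (Theorem 4.1). The possible improvement is thus unbounded, as a ratio, within the horizons covered by GJL.

Second, let $a$ be a positive, continuous, nondecreasing function of $s=\log(\gamma(0)/\gamma(t))$, and let $\tau$ be the value of $s$ at $T$. We prove that
$$V_{\rm C}=\frac12\int_0^\tau\beta(a(s))\,ds+O(1),\qquad V_{\rm R}=\frac12\int_0^\tau\chi(a(s))\,ds+O(1),$$
uniformly in $\tau$ (Theorem 4.2). The function $\beta$ comes from a Riccati equation, and $\chi<\beta$ is a Gaussian integral. The ambiguity-neutral strategy attains $V_{\rm C}$ up to a constant. For constant $a$ and large $T$, the GJL strategy misses it by at least a multiple of $\log T$ (Proposition 4.4).

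Third, for the same functions $a$, the value $V_{\rm C}$ is bounded in $T$ exactly when the nominal error probability is integrable in $s$. This is also the exact condition for $\Gamma$ to contain a prior with an atom. It is strictly stronger than the condition for $V_{\rm R}$ to be bounded (Corollary 4.5).

The improvement has a cost. Problem (1.2) is evaluated at time zero with commitment, and it gives no protection against a drift that really moves.

Section 2 formulates both problems. Section 3 proves the estimates on $\Gamma$, and Section 4 derives the values and strategies. Section 5 gives numerical illustrations, and Section 6 concludes.

## 2 Problem formation

### 2.1 Financial market

The interest rate is $r$, and the risky asset follows $dS=S(\mu\,dt+\sigma\,dW)$ with an unknown constant $\mu$. The investor observes only $S$. She has initial wealth $x_0$ and utility $U(x)=-e^{-kx}/k$.

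Let $\mathbb Q$ be the risk-neutral measure and $\mathbb E$ its expectation. An amount $\pi$ held in the risky asset is *admissible* if it is progressively measurable for the price filtration and $\mathbb E\int_0^T\pi^2dt<\infty$. Its gain is
$$G^\pi=k\big(X^\pi(T)-e^{rT}x_0\big)=k\int_0^Te^{r(T-t)}\pi(t)\Big(\frac{dS}{S}-r\,dt\Big).$$
By martingale representation, the gains are exactly the centred elements of $L^2(\mathbb Q)$. This class differs from that of GJL, but our upper bounds use only $\mathbb EG^\pi\le0$. The certainty equivalent under a law $P$ is
$$\mathrm{CE}_P(\pi)=-\log E^Pe^{-G^\pi}.$$

### 2.2 State-dependent confidence set

The reference prior is $N(y_0,\sigma_0^2)$, so $\gamma(t)=(\sigma_0^{-2}+t\sigma^{-2})^{-1}$. We use the variables
$$s=\log\Big(1+\frac{\sigma_0^2t}{\sigma^2}\Big),\quad \theta=\frac{\mu-r}{\sigma_0},\quad z_0=\frac{y_0-r}{\sigma_0},\quad Z_s=\frac{Y(t)-r}{\sqrt{\gamma(t)}},$$
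and write $\tau$ for the value of $s$ at $t=T$. Let
$$R(t)=\frac{\sigma_0}{\sigma^{2}}\int_0^t\Big(\frac{dS}S-r\,du\Big).$$
Given $\theta$, this is a Brownian motion with drift $\theta$ run for time $e^s-1$. Moreover, $Z_s=e^{-s/2}(z_0+R(t))$. Hence
$$dZ_s=-\tfrac12Z_s\,ds+dB_s,\qquad dB=\sigma^{-2}\sqrt\gamma\,(dS/S-r\,dt),$$
where $B$ is a $\mathbb Q$-Brownian motion in the clock $s$.

Throughout, $a:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. GJL take it to be constant. The set $\mathcal Q$ consists of the laws under which $B$ has an adapted drift $\eta$ with $|\eta_s-Z_s|\le a(s)$.

The letter $C$ denotes positive constants that depend only on $a(0)$ and $z_0$. For a standard normal variable $N$ with density $\phi$, put
$$\alpha(a)=\Pr(|N|>a),\qquad \chi(a)=E\big[((|N|-a)^+)^2\big].$$

### 2.3 Compatible priors

Let $\nu$ be a prior on $\theta$. We call $\omega(d\theta)=e^{\theta^2/2-\theta z_0}\nu(d\theta)$ its *weight*. A weight needs to be specified only up to a constant factor, and the reference prior has Lebesgue weight. The price law under $\nu$ has $\mathbb Q$-density $F^\nu(s,Z_s)$, where
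$$F^\nu(s,z)=\int e^{xz-x^2/2}\,\omega(d\theta),\qquad x=\theta e^{s/2}.$$
This function satisfies
$$F_s+\tfrac12F_{zz}-\tfrac z2F_z=0,\qquad F(0,z_0)=1.\tag{2.1}$$
Put $p=F_z/F$. Then $p$ and $p_z$ are the posterior mean and variance of $x=(\mu-r)/\sqrt\gamma$. Under $\nu$, the drift of $B$ in the price filtration is $p(s,Z_s)$. The set $\Gamma$ of the introduction can therefore be described as follows.

**Definition 2.1.** A prior belongs to $\Gamma$ if $|p(s,z)-z|\le a(s)$ for all $s>0$ and $z\in\mathbb R$.

**Lemma 2.2.** *The set $\Gamma$ is convex and weakly compact, and every $\nu\in\Gamma$ satisfies*
$$\int e^{u\theta}\nu(d\theta)\le e^{u^2/2+z_0u+a(0)|u|},\qquad u\in\mathbb R.\tag{2.2}$$
*Translating the weight by $c$ preserves $\Gamma$. It replaces $z-p(s,z)$ by the value of this function at $z-ce^{s/2}$.*

*Proof.* At $z_1=e^{-s/2}z_0$ we have $F(s,z_1)\le1$. Integrate the bound on $p$ from $z_1$ to $z_0+u$, let $s\downarrow0$, and apply Fatou's lemma. This gives (2.2), and hence tightness.

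The conditions $|F_z-zF|\le a(s)F$ are linear inequalities in $\nu$, with bounded continuous integrands for $s>0$. Thus $\Gamma$ is convex and closed.

The last statement follows by substitution. The translated prior can be normalized by (2.2). ∎

In particular, $F$ is smooth up to $s=0$, and the bound on $p$ holds there too.

### 2.4 Reformulation of the two problems

Define
$$V_{\rm R}(\tau)=\sup_\pi\inf_{P\in\mathcal Q}\mathrm{CE}_P(\pi),\qquad V_{\rm C}(\tau)=\sup_\pi\inf_{\nu\in\Gamma}\mathrm{CE}_\nu(\pi).$$
Let $\psi_s=\operatorname{sgn}(Z_s)(|Z_s|-a(s))^+$, and let
$$D(\nu)=-\mathbb E\log F^\nu(\tau,Z_\tau)=\frac12\int_0^\tau\mathbb E\,p(s,Z_s)^2ds.$$
The second equality is Itô's formula. The next proposition applies the standard least-favourable-measure argument (Schied, 2005; Föllmer and Gundel, 2006).

**Proposition 2.3.** *For every $\tau>0$, both suprema are attained, and*
$$V_{\rm R}=\frac12\int_0^\tau\mathbb E\psi_s^2\,ds<\min_{\nu\in\Gamma}D(\nu)=V_{\rm C}.$$
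*An optimal gain for $V_{\rm R}$ is $G^*=\int_0^\tau\psi\,dB-\frac12\int_0^\tau\psi^2ds+V_{\rm R}$.*

*Proof.* If $P$ has density $L$, Jensen's inequality gives $\mathrm{CE}_P(\pi)\le-\mathbb E\log L$. Suppose also that $\mathbb E[L'/L]\le1$ for every density $L'$ of a class containing $P$. Then the gain $\log L-\mathbb E\log L$ guarantees $-\mathbb E\log L$ over that class. It suffices to find such an $L$ in each problem.

For $\mathcal Q$, take the law with drift $\psi$. If $L'$ corresponds to the drift $\eta$, then
$$L'/L=\mathcal E\Big(\int(\eta-\psi)\,dB\Big)_\tau\exp\Big(-\int_0^\tau\psi(\eta-\psi)\,ds\Big).$$
Since $\psi(\eta-\psi)\ge0$, its expectation is at most one.

For $\Gamma$, the functional $D$ is weakly continuous by dominated convergence, so it has a minimizer. Let $L$ be its density. By convexity of $\Gamma$,
$$\mathbb E\log\big(1+\varepsilon(L'/L-1)\big)\le0,\qquad 0<\varepsilon<1.$$
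Divide by $\varepsilon$ and apply Fatou's lemma as $\varepsilon\downarrow0$. This gives $\mathbb E[L'/L]\le1$.

Finally, $|p(s,Z_s)|\ge|\psi_s|$. No point mass belongs to $\Gamma$, so $p_z>0$. Hence $p\ne0$ almost everywhere on $\{|z|<a(s)\}$, and the inequality is strict. ∎

For constant $a$, $V_{\rm R}$ is the quantity $-f(0,y_0)$ in formula (3.6) of GJL. The gain $G^*$ is that of their strategy $\pi^*$, as computed in the proof of their Proposition 4.4.

## 3 Riccati equation and related estimates

For $0<\lambda<1$, define
$$f_\lambda(z)=\sum_{j\ge0}c_j\frac{z^{2j}}{(2j)!},\qquad c_0=1,\quad c_{j+1}=(2j+\lambda)c_j.$$
This is the even solution of $f''-zf'=\lambda f$ with $f(0)=1$. It is proportional to $\int|x|^{\lambda-1}e^{xz-x^2/2}dx$. Such functions are classical in square-root boundary problems (Shepp, 1967). The odd functions $p_\lambda=f_\lambda'/f_\lambda$ and $q_\lambda=z-p_\lambda$ satisfy
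$$p_\lambda'=\lambda+p_\lambda q_\lambda.\tag{3.1}$$

**Lemma 3.1.**

1. *On $(0,\infty)$, $q_\lambda$ is positive and has a single critical point $\zeta_\lambda$, which is its maximum. With $A(\lambda)=q_\lambda(\zeta_\lambda)$ and $\rho_\lambda=p_\lambda(\zeta_\lambda)$, we have $\rho_\lambda=(1-\lambda)/A(\lambda)$.*
2. *The map $A$ is a smooth decreasing bijection from $(0,1)$ to $(0,\infty)$, and $0<-\lambda A'(\lambda)\le\rho_\lambda$.*
3. *Its inverse $\beta$ satisfies $\beta(a)>\chi(a)$. As $a\to\infty$, $\beta(a)\sim\alpha(a)/e$ and $\chi(a)\sim2\alpha(a)/a^2$.*

*Proof.* We omit the subscript $\lambda$.

(1) We have $q'=1-\lambda-pq$, which is positive wherever $q=0$. Thus $q>0$ and $p\ge\lambda z$ on $(0,\infty)$. If $q$ were increasing throughout, then $pq\to\infty$, a contradiction. At any positive critical point, $pq=1-\lambda$ and $q''=-q<0$. This proves (1).

(2) The implicit function theorem gives smoothness, and $A'=-\partial_\lambda p(\zeta)$. The differential equations give
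$$\phi(z)f(z)p(z)=\lambda\int_0^z\phi f,\qquad \phi(z)f(z)^2\,\partial_\lambda p(z)=\int_0^z\phi f^2.\tag{3.2}$$
Since $f$ increases, $0<\lambda\partial_\lambda p\le p$ for $z>0$. As $\lambda\to0$, $p\to0$ pointwise, so $A\to\infty$. Also $\lambda A^2\le\rho A=1-\lambda$, so $A\to0$ as $\lambda\to1$.

(3) Let $\lambda=\beta(a)$. Gaussian integration by parts in (3.1) gives $\lambda=E\,p(N)^2$. This exceeds $\chi(a)$, because $|p(z)|\ge(|z|-a)^+$ with strict inequality for $0<|z|<a$.

Now let $a\to\infty$. Then $\lambda\to0$, $\rho\sim1/a$ and $\zeta=a+\rho$. On $[0,\zeta]$ we have $p'\ge(z-\rho)p$, so
$$p(z)\le\rho\, e^{-(\zeta-z)(\zeta/2-\rho)}.$$
Hence $f(\zeta)\to1$, and (3.2) gives $\lambda\sim2\rho\phi(\zeta)$. Since $\phi(\zeta)=\phi(a)e^{-(1-\lambda)-\rho^2/2}$, we obtain $\lambda\sim2\phi(a)/(ea)\sim\alpha(a)/e$.

The last assertion follows from
$$\chi(a)=2\phi(a)\int_0^\infty u^2e^{-au-u^2/2}du.\tag{3.3}$$
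∎

**Corollary 3.2.** *Let $a$ be constant and $\beta=\beta(a)$. For $c\in\mathbb R$, the prior with weight $|\theta-c|^{\beta-1}d\theta$ satisfies*
$$z-p(s,z)=q_\beta(z-ce^{s/2}).$$
*These priors belong to $\Gamma$, and at every time and state their posterior means fill $\Lambda_t$.*

*Proof.* For $c=0$, we have $F=e^{-\beta s/2}f_\beta(z)/f_\beta(z_0)$. Apply Lemma 2.2, and note that $q_\beta$ has range $[-a,a]$. ∎

We call these the *power priors*. For constant $a$, the construction of Epstein and Ji (2022) applied to $\Gamma$ therefore returns exactly $\mathcal Q$.

The number $F^\nu(\tau,0)=\int e^{-\theta^2e^\tau/2}\omega(d\theta)$ measures the prior mass within about one standard error of $\mu=r$. The next theorem determines how large it can be. Put
$$K(\tau)=\frac12\int_0^\tau\beta(a(s))\,ds.$$

**Theorem 3.3.** *For every $\tau\ge0$:*

1. *every $\nu\in\Gamma$ satisfies $F^\nu(\tau,0)\le Ce^{-K(\tau)}$;*
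2. *some $\nu\in\Gamma$ with an even weight satisfies $F^\nu(\tau,0)\ge C^{-1}e^{-K(\tau)}$.*

*Proof.* Let $\beta_0=\beta(a(0))$, $\kappa=(1-\beta_0)/4$, and
$$\lambda(s)=\max_{0\le u\le s}\beta(a(u))e^{-\kappa(s-u)}.$$
Then $\lambda$ is nonincreasing, $e^{\kappa s}\lambda$ is nondecreasing, and $\beta(a(s))\le\lambda(s)\le\beta_0$. Thus $\lambda$ is Lipschitz and $|\lambda'|\le\kappa\lambda$ almost everywhere. On the open set $O=\{s:\lambda(s)>\beta(a(s))\}$ we have $\lambda'=-\kappa\lambda$. Consequently,
$$\int_0^\infty|\lambda'|\le1,\qquad 2K(\tau)\le\int_0^\tau\lambda\le2K(\tau)+1/\kappa.\tag{3.4}$$

*Part 1.* Let $\bar F(s,z)=\frac12(F(s,z)+F(s,-z))$ and $\bar p=\bar F_z/\bar F$. The function $\bar F$ solves the equation in (2.1) and is even and log-convex in $z$. Also $|\bar p-z|\le a(s)$.

Evaluate $f,\zeta,\rho$ at $\lambda(s)$, and set
$$I(s)=\int_0^{\zeta}\phi f\bar F\,dz.$$
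We have $\phi\bar F_s=-\frac12(\phi\bar F_z)_z$, $(\phi f')'=\lambda\phi f$ and $\partial_sf\le0$. Two integrations by parts give, almost everywhere,
$$I'\le-\frac\lambda2I+(\phi f\bar F)(\zeta)\,\Delta,\qquad \Delta=\frac{d\zeta}{ds}-\frac{\bar p(s,\zeta)-\rho}{2}.\tag{3.5}$$

Since $\zeta=A+(1-\lambda)/A$ and $A\ge a(0)$, Lemma 3.1 yields
$$|d\zeta/ds|\le C\rho|\lambda'|/\lambda,\qquad \zeta\rho\le C.$$
Off $O$, we have $\bar p(s,\zeta)\ge\zeta-a(s)=\rho$. On $O$, we have $\bar p(s,\zeta)\ge0$ and $|\lambda'|/\lambda=\kappa$. In both cases, $\Delta\le C\rho|\lambda'|/\lambda$.

If $\Delta>0$, then $\bar p(s,\zeta)\le\rho+2|d\zeta/ds|\le C\rho$. Log-convexity then gives
$$\bar F(s,\zeta)\le\bar F(s,0)e^{\zeta\bar p(s,\zeta)}\le C\bar F(s,0).$$
By (3.2), the last term of (3.5) is therefore at most
$$C|\lambda'|\,\bar F(s,0)\int_0^\zeta\phi f\le C|\lambda'|I.$$
The same bound is trivial if $\Delta\le0$. Hence $I'\le(-\lambda/2+C|\lambda'|)I$.

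Now $I(0)\le C$ by (2.2), and $I(\tau)\ge F(\tau,0)\int_0^{a(0)}\phi$. Part 1 follows from (3.4).

*Part 2, Step 1: construction.* Redefine $\lambda(s)=\lambda(\tau)$ for $s\ge\tau$. The inequality $\lambda(s)\ge\beta(a(s))$ still holds. The map $\vartheta(s)=\sqrt{\lambda(s)}\,e^{-s/2}$ decreases strictly from $\sqrt{\beta_0}$ to $0$.

Define $b$ on $(0,\infty)$ by $b(\vartheta(s))=\lambda(s)$, with $b=\beta_0$ beyond $\vartheta(0)$. It is locally Lipschitz, and $0\le\theta b'\le2\kappa b$.

On $[0,\vartheta(\tau)]$, set $M(\theta)=\theta^{\lambda(\tau)}$ and $J=0$. Extend these functions to $[0,\infty)$ by the linear system
$$\theta M'=bM+J,\qquad J'=bb'M.$$
Let $\nu$ have weight $\frac12M'(|\theta|)\,d\theta$. With $w=\theta M'\ge bM$, we have
$$\theta w'=bw+(1+b)\theta b'M\le(\beta_0+4\kappa)w=w.$$
Thus $M'$ is nonincreasing, and in particular $\nu$ can be normalized.

Up to scaling, $e^{-z^2/2}F(s,z)$ is a convolution of two even unimodal functions. It is therefore nonincreasing for $z\ge0$, so $p(s,z)\le z$ there.

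*Step 2: the other side of the interval.* Fix $s>0$, and write $\lambda=\lambda(s)$ and $x=\theta e^{s/2}$. Put
$$g_j(\theta)=x^{2j}e^{-x^2/2},\qquad m_j=\int_0^\infty g_jM'\,d\theta,\qquad \Psi=(b-\lambda)M+J.$$
Then $F(s,z)$ is proportional to $\sum_jm_jz^{2j}/(2j)!$. Since $\theta g_j'=2jg_j-g_{j+1}$, integration by parts gives
$$m_{j+1}-(2j+\lambda)m_j=-\int_0^\infty g_j'\Psi\,d\theta.\tag{3.6}$$
We show that the right side is nonnegative.

On $[0,\vartheta(s)]$ we have $\Psi\le J\le\Psi(\vartheta(s))$. Beyond $\vartheta(s)$, the function $\Psi$ is nondecreasing. For $j\ge1$, the function $g_j$ rises from zero to a peak at $\theta_j=\sqrt{2j}\,e^{-s/2}>\vartheta(s)$ and then falls to zero. Hence $\int g_j'=0$ and $g_j'\,(\Psi-\Psi(\theta_j))\le0$. This settles $j\ge1$.

For $j=0$, the term $J$ contributes $\int_0^\infty g_0bb'M$ to (3.6). The negative contribution of $(b-\lambda)M$ has size
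$$\int_0^{\vartheta(s)}(-g_0')(\lambda-b)M\le\int_0^{\vartheta(s)}(1-g_0)\,b'M.$$
Here we wrote $\lambda-b(\theta)=\int_\theta^{\vartheta(s)}b'$, exchanged the integrals, and used that $M$ increases.

At $\theta=\vartheta(u)$ with $u\ge s$, we have $x^2\le\theta^2e^u=b\le1$. Thus $e^{x^2/2}-1\le b$, that is, $1-g_0\le bg_0$. This settles $j=0$.

It follows that $u_j=m_j/c_j$ is nondecreasing in $j$. The ratio $F/f_\lambda$ is proportional to the mean of $u_j$ under the probabilities proportional to $c_jz^{2j}/(2j)!$. For $z>0$, this mean has derivative $(2/z)\operatorname{Cov}(j,u_j)\ge0$. Therefore
$$p(s,z)\ge p_\lambda(z)\ge z-A(\lambda)\ge z-a(s),\qquad z\ge0.$$
Since $p$ is odd, $\nu\in\Gamma$.

*Step 3: the mass near zero.* For $\theta\ge y$ we have $M(\theta)\ge M(y)(\theta/y)^{b(y)}$. Hence
$$\int_0^\infty\frac{J}{M}\frac{d\theta}\theta=\int_0^\infty b(y)b'(y)M(y)\int_y^\infty\frac{d\theta}{\theta M(\theta)}\,dy\le\int_0^\infty b'\le1.$$
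Also
$$\int_{\vartheta(\tau)}^{\vartheta(0)}b\,\frac{d\theta}\theta=\frac12\int_0^\tau(\lambda+|\lambda'|)\,ds.$$
By (3.4), $\log M(1)-\log M(\vartheta(\tau))\le K(\tau)+C$.

Concavity of $M$ bounds the normalizing constant $\int_0^\infty\cosh(\theta z_0)e^{-\theta^2/2}M'\,d\theta$ by $CM(1)$. Thus
$$F^\nu(\tau,0)\ge \frac{e^{-1/2}M(\vartheta(\tau))}{CM(1)},$$
and Part 2 follows. ∎

For constant $a$ and $\beta=\beta(a)$, the function $q_\beta$ maps $[-\zeta_\beta,\zeta_\beta]$ increasingly onto $[-a,a]$. Define $v_a$ by
$$v_a(q_\beta(z))=p_\beta'(z),\qquad|z|\le\zeta_\beta.$$
By (3.1), $\beta=v_a(0)\le v_a\le v_a(\pm a)=1$. The function $v_a$ is smooth on $(-a,a)$.

**Theorem 3.4.** *Let $a$ be constant. Every $\nu\in\Gamma$ satisfies*
$$p_z(s,z)\ge v_a\big(z-p(s,z)\big),\qquad s\ge0,\ z\in\mathbb R.$$
*For each $(s,z)$ and each prescribed value of $z-p(s,z)$ in $[-a,a]$, a power prior attains equality.*

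*Proof.* The equality statement follows from Corollary 3.2. If $|z-p|=a$ at a point, then $z-p$ has an extremum there, so $p_z=1$.

Otherwise, write $\zeta=\zeta_\beta$. By translating the weight, we may assume that the point is $(s_0,z_1)$ with $|z_1|<\zeta$ and $p(s_0,z_1)=p_\beta(z_1)$. Suppose that $p_z(s_0,z_1)<p_\beta'(z_1)$. We obtain a contradiction by an intersection argument of Sturm type (cf. Angenent, 1988).

On $[s_0,\infty)\times[-\zeta,\zeta]$, put
$$H=e^{\beta s/2}F/f_\beta,\qquad g=H_z=H\,(p-p_\beta),\qquad \xi=p_\beta-z/2.$$
By (2.1), $g_s+\frac12g_{zz}+(\xi g)_z=0$. Theorem 3.3(1) and the bound $|p|\le\zeta+a$ show that $g$ is bounded. Definition 2.1 gives
$$g(s,-\zeta)\le0\le g(s,\zeta).$$

Solve $\frac12\ell'+\xi\ell=-z$ with $\ell(0)$ so large that $\ell>0$ on $[-\zeta,\zeta]$. Choose $0<\delta<1/\max\ell$. Then $u=e^{-\delta s}g/\ell$ tends to zero uniformly as $s\to\infty$, and
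$$u_s+\tfrac12u_{zz}+(\xi+\ell'/\ell)u_z=(1/\ell-\delta)u.\tag{3.7}$$

Consider $\min\{u(s,x),-u(s,y)\}$ for $s\ge s_0$ and $-\zeta\le x\le y\le\zeta$. By our supposition, it is positive somewhere. It therefore attains a maximum $m>0$ at some $(s,x,y)$. The boundary signs force $-\zeta<x<y<\zeta$.

There is a point $x'$ arbitrarily near $x$ such that $u(s',x')>m$ for all $s'$ slightly larger than $s$. This follows from continuity if $u(s,\cdot)$ exceeds $m$ arbitrarily near $x$. If it does not, then $x$ is a local maximum of $u(s,\cdot)$ with value $m$, and (3.7) gives $u_s(s,x)>0$.

The same argument applies to $-u$ at $y$. This contradicts the maximality of $m$. ∎

Definition 2.1 is a scale-invariant bound on the logarithmic gradient of the heat extension of $\omega$. This quantity also appears in the study of doubling weights by Fefferman et al. (1991). In these terms, Theorem 3.4 sharpens the inequality $p_z\ge0$ of Li and Yau (1986).

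## 4 Optimal solution

### 4.1 Case of a short horizon

Let $a$ be constant and $d=a-|z_0|>0$, so that $r$ is interior to $\Lambda_0$. Put $v=v_a(z_0)$, $v'=v_a'(z_0)$ and $h=\sigma_0^2T/\sigma^2=e^\tau-1$. Consider the trend-following strategy
$$\pi^\circ(t)=\frac{\sigma_0v}{k\sigma^2}\,e^{-r(T-t)}\Big(R(t)+\frac{v'h}2\Big).$$

**Theorem 4.1.** *Let $a$ be constant and $|z_0|<a$. As $\tau\downarrow0$,*
$$V_{\rm C}(\tau)\sim\inf_{\nu\in\Gamma}\mathrm{CE}_\nu(\pi^\circ)\sim\tfrac14v^2\tau^2.$$
*In contrast,*
$$V_{\rm R}(\tau)\le\tfrac14\tau^2e^{-d^2/(2\tau)},\qquad \inf_{\nu\in\Gamma}\mathrm{CE}_\nu(\pi^*)=O\big(e^{-d^2/(4\tau)}\big).$$

*Proof.* Apply Theorem 3.4 at $(0,z_0)$. The least second moment of a prior in $\Gamma$ with mean $m\in[z_0-a,z_0+a]$ is $m^2+v_a(z_0-m)$. This function of $m$ is convex, because $\Gamma$ is convex. Its tangent at $m=0$ gives
$$\int(\theta^2+v'\theta)\,\nu(d\theta)\ge v,\qquad\nu\in\Gamma.\tag{4.1}$$

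The gain of $\pi^\circ$ is $G=\frac v2\big(R(T)^2-h+v'hR(T)\big)$. Given $\theta$, it has the law of
$$\frac v2\Big(h(N^2-1)+h^{3/2}(2\theta+v')N+h^2(\theta^2+v'\theta)\Big).$$
By (4.1) and (2.2), uniformly over $\Gamma$,
$$E^\nu G\ge\tfrac12v^2h^2,\qquad E^\nu G^2=\tfrac12v^2h^2+O(h^3).$$
For $h\le1$ we have $G\ge-Ch$, so $e^{-G}\le1-G+\frac12e^{Ch}G^2$. Therefore
$$\mathrm{CE}_\nu(\pi^\circ)\ge\tfrac14v^2h^2-O(h^3).$$

For the upper bound, take the power prior with $p(0,z_0)=0$ and $p_z(0,z_0)=v$. Since $p$ is smooth and $|p|\le|z|+a$,
$$p(s,z)=v(z-z_0)+O\big(s+(z-z_0)^2\big),\qquad s\le1.$$
Thus $\mathbb E\,p(s,Z_s)^2=v^2s+O(s^{3/2})$. Proposition 2.3 gives $V_{\rm C}\le\frac14v^2\tau^2+O(\tau^{5/2})$.

Next, $|\mathbb EZ_s|\le|z_0|$ and $\operatorname{Var}Z_s\le s$. By (3.3) and its fourth-moment analogue,
$$\mathbb E\psi_s^2\le se^{-d^2/(2s)},\qquad \mathbb E\psi_s^4\le3s^2e^{-d^2/(2s)}.$$
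These give the bound on $V_{\rm R}$, and also $\|G^*\|_{L^2(\mathbb Q)}=O(e^{-d^2/(4\tau)})$.

The reference prior belongs to $\Gamma$. Its density $e^{(Z_\tau^2-z_0^2-\tau)/2}$ is bounded in $L^2(\mathbb Q)$ for $\tau\le1/4$. Under this prior, Jensen's inequality and Cauchy–Schwarz give $\mathrm{CE}(\pi^*)\le C\|G^*\|_{L^2(\mathbb Q)}$. Finally, the infimum over $\Gamma$ is at least $V_{\rm R}\ge0$. ∎

### 4.2 Case of a general horizon

The ambiguity-neutral strategy of Bismuth et al. (2019) is
$$\pi_0^*(t)=\frac{\gamma(T)}{\gamma(t)}\,\frac{Y(t)-r}{k\sigma^2e^{r(T-t)}}.$$
Its gain is $G_0=\int_0^\tau e^{s-\tau}Z_s\,dB_s=\frac12(Z_\tau^2-\mathbb EZ_\tau^2)$.

**Theorem 4.2.** *Let $a$ be positive, continuous and nondecreasing. For all $\tau>0$,*
$$K(\tau)-C\le\inf_{\nu\in\Gamma}\mathrm{CE}_\nu(\pi_0^*)\le V_{\rm C}(\tau)\le K(\tau)+C,$$
$$\Big|V_{\rm R}(\tau)-\frac12\int_0^\tau\chi(a(s))\,ds\Big|\le C,$$
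*where $C$ depends only on $a(0)$ and $z_0$.*

*Proof.* The prior in Theorem 3.3(2) has an even weight, so $F(\tau,z)\ge F(\tau,0)$. Hence $V_{\rm C}\le D(\nu)\le K(\tau)+C$.

For the lower bound, note that $\mathbb EZ_\tau^2\le1+z_0^2$. Thus $G_0\ge-C$, which settles the case $\tau\le\log3$.

For larger $\tau$, the $\mathbb Q$-density of $Z_\tau$ is at most $Ce^{-z^2/4}$. Since
$$\int e^{xz-x^2/2-3z^2/4}\,dz=\sqrt{4\pi/3}\;e^{-x^2/6},$$
Theorem 3.3(1) gives, for every $\nu\in\Gamma$,
$$E^\nu e^{-G_0}\le C\int F^\nu(\tau,z)e^{-3z^2/4}dz\le CF^\nu(\tau-\log3,0)\le Ce^{-K(\tau)}.$$

Finally, couple $Z$ with a stationary Ornstein–Uhlenbeck process $N_s$ driven by $B$, so that $Z_s-N_s=(z_0-N_0)e^{-s/2}$. This gives $|\mathbb E\psi_s^2-\chi(a(s))|\le Ce^{-s/2}$. Integrate and apply Proposition 2.3. ∎

**Remark 4.3.** Theorem 4.2 also holds if Definition 2.1 is imposed only for $s\le\tau$, since the proof of Theorem 3.3(1) uses no later time. The proof of Theorem 4.1 does use the condition at all times.

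### 4.3 Case of a constant confidence level

**Proposition 4.4.** *Let $a>0$ be constant. Then*
$$\lim_{\tau\to\infty}\frac{V_{\rm C}(\tau)}{V_{\rm R}(\tau)}=\frac{\beta(a)}{\chi(a)}>1,$$
*and this limit is asymptotic to $e^{-1}\log(1/\alpha(a))$ as $a\to\infty$. The GJL strategy does not attain the optimal rate:*
$$\limsup_{\tau\to\infty}\frac1\tau\inf_{\nu\in\Gamma}\mathrm{CE}_\nu(\pi^*)<\frac{\beta(a)}2.$$

*Proof.* The statements about the ratio follow from Theorem 4.2, Lemma 3.1(3) and $a^2\sim2\log(1/\alpha(a))$.

The power prior with $c=0$ has density at least $e^{-\beta\tau/2}/f_\beta(z_0)$. Under this prior,
$$\mathrm{CE}_\nu(\pi^*)\le\beta\tau/2+C-\log\mathbb Ee^{-G^*}.$$

Let $P^\varepsilon$ give $B$ the drift $\varepsilon Z1_{\{|Z|<a\}}$. This drift vanishes wherever $\psi\ne0$. Jensen's inequality under $P^\varepsilon$ therefore yields
$$\log\mathbb Ee^{-G^*}\ge\frac12E^\varepsilon\int_0^\tau\psi^2ds-V_{\rm R}(\tau)-\frac12\varepsilon^2a^2\tau.$$

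Under $P^\varepsilon$, the diffusion $Z$ is ergodic, with invariant density proportional to $\phi(z)e^{-\varepsilon(a^2-z^2)^+}$. The ergodic theorem and Fatou's lemma give
$$\liminf_{\tau\to\infty}\frac1\tau\log\mathbb Ee^{-G^*}\ge\frac{\chi(a)}2\Big(\frac1{Ee^{-\varepsilon(a^2-N^2)^+}}-1\Big)-\frac{\varepsilon^2a^2}2.$$
The right side vanishes at $\varepsilon=0$ and has a positive derivative there. It is thus positive for small $\varepsilon>0$. ∎

### 4.4 Case of an increasing confidence level

**Corollary 4.5.** *Let $a$ be positive, continuous and nondecreasing. The following are equivalent:*

1. $\sup_\tau V_{\rm C}(\tau)<\infty$;
2. $\int_0^\infty\alpha(a(s))\,ds<\infty$;
3. *some prior in $\Gamma$ has an atom.*

*Moreover, $\sup_\tau V_{\rm R}(\tau)<\infty$ if and only if $\int_0^\infty\alpha(a(s))\,a(s)^{-2}ds<\infty$.*

*Proof.* By Lemma 3.1(3), the ratios $\beta/\alpha$ and $a^2\chi/\alpha$ are bounded above and away from zero on $[a(0),\infty)$. Theorem 4.2 then gives the equivalence of (1) and (2), and the last assertion.

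The function $F^\nu(s,0)$ decreases to $\nu(\{0\})$ as $s\to\infty$. An atom can be translated to zero, so (3) implies (2) by Theorem 3.3(1).

If (2) holds, Theorem 3.3(2) gives priors $\nu_n\in\Gamma$ with $F^{\nu_n}(n,0)\ge c>0$. A weak limit point $\nu\in\Gamma$ satisfies $F^\nu(s,0)\ge c$ for every $s>0$. Hence $\nu(\{0\})\ge c$. ∎

For example, choose $a$ so that
$$\alpha(a(s))=\frac1{(s+10)\log(s+10)}.$$
The confidence level then always exceeds 95%, and $a(s)^2\sim2\log s$. The value $V_{\rm R}$ stays bounded, while Theorem 4.2 gives
$$V_{\rm C}\sim\frac1{2e}\log\log\log T.$$

## 5 Numerical analysis

The figures in this section are illustrations and are not used in any proof. By Lemma 3.1, $\beta(a)$ solves
$$p_\beta\Big(a+\frac{1-\beta}a\Big)=\frac{1-\beta}a.$$
Summing the series for $f_\beta$ gives the following approximate values.

| Level | $a$ | $\chi(a)$ | $\beta(a)$ | Long-run ratio |
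|---|---|---|---|---|
| 90% | 1.645 | 0.0313 | 0.0536 | 1.7 |
| 95% | 1.96 | 0.0130 | 0.0249 | 1.9 |
| 99% | 2.58 | 0.00183 | 0.00444 | 2.4 |

The calibration in GJL has $a=1.96$, $z_0\approx1.64$ and $\tau\approx0.095$, so $r$ is interior to $\Lambda_0$. There $v_a(z_0)\approx0.24$. The leading term of $V_{\rm C}$ in Theorem 4.1 is about $1.3\times10^{-4}$, against $V_{\rm R}\approx5\times10^{-5}$. We have not bounded the remainder at this horizon. Both amounts are small, and the constant in Theorem 4.2 has not been optimized.

## 6 Conclusions

We have measured what the GJL investor gives up by letting the worst-case drift move. At a fixed confidence level, the priors on a constant drift generate the same confidence sets and yield a strictly larger value at every horizon. The ratio of the two values diverges at short horizons when the interest rate is interior to the initial set. At long horizons it converges to $\beta(a)/\chi(a)$, which is unbounded as the level approaches one. In both regimes, an explicit strategy and an explicit prior show that the improvement is attained to leading order and cannot be enlarged.
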